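\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\load}{load}

\title{The cost of deletions in dynamic influence maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of dynamic influence maximization depends on deletions, on the seed budget $k$ and on the approximation ratio. Peng (NeurIPS 2021) maintains a $(1-1/e-\eps)$-approximate seed set in $\tO(k)$ amortized time, provided nothing is ever deleted. We obtain the same ratio on arbitrary streams, against an adaptive adversary, in total time $\tO(N+MD/k)$. Here $N$ is the number of updates, $D$ is the number of deletions and $M$ bounds the size of the network. For the weaker ratio $1/\alpha$ we give a fully dynamic algorithm with amortized time $\tO(1+M/(k\alpha^2))$ against an oblivious adversary, so the speedup is quadratic in the approximation factor. Both algorithms work under the Independent Cascade and Linear Threshold models.

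For Independent Cascade we prove matching conditional lower bounds. Under the planted Orthogonal Vectors conjecture, the term $MD/k$ is optimal up to $M^{o(1)}$. Under the combinatorial $4$-Clique hypothesis, the quadratic speedup is optimal among combinatorial algorithms for $k=M^{o(1)}$ and $\alpha\le M^{1/3-\Omega(1)}$.
\end{abstract}

\section{Introduction}

Influence maximization (IM) asks for $k$ seeds in a social network from which a random cascade reaches as many users as possible in expectation~\cite{kkt}. On a static network the problem is well understood. Under the Independent Cascade (IC) and Linear Threshold (LT) models, the ratio $1-1/e-\eps$ is attainable in nearly linear time~\cite{bbcl,seddighin,zhang}.

Real networks gain and lose users and links, and a good seed set has to follow these changes. Peng~\cite{peng} proved two results on this problem, known as dynamic influence maximization (DIM). If an $n$-node network only grows, a $(1-1/e-\eps)$-approximation can be maintained with probability $1-\delta$ in amortized time $O(k\eps^{-3}\log^4(n/\delta))$. If deletions are allowed, then under the Strong Exponential Time Hypothesis (SETH) even the ratio $2^{-(\log n)^{1-o(1)}}$ needs amortized time $n^{1-o(1)}$.

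Much lies between these two results. The algorithm gives no guarantee after a single deletion, and it slows down as $k$ grows. The hard instance has $k=1$ and says nothing about polynomial approximation factors. For general IC networks with deletions, we know of no published guarantee better than rerunning a static algorithm after every update. This leaves the following question: \emph{what does a deletion cost, as a function of the budget and the approximation ratio?}

\paragraph{Our contribution}
Consider a stream of $N$ updates, $D$ of them deletions, during which the network has at most $M$ nodes and edges in total. We maintain a $(1-1/e-\eps)$-approximation in total time $\tO(N+MD/k)$ (Theorem~\ref{thm:main}). Thus an insertion costs $\tO(1)$ and a deletion costs $\tO(1+M/k)$. The case $D=0$ improves Peng's bound for every $k$, and the fully dynamic update time is polynomially sublinear whenever $k\ge M^{\Omega(1)}$. For the ratio $1/\alpha$ we reduce the amortized time to $\tO(1+M/(k\alpha^2))$ (Theorem~\ref{thm:tradeoff}). In particular, the ratio $\sqrt{k/M}$ takes polylogarithmic update time.

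We complement these algorithms with lower bounds for the IC model. The term $MD/k$ is necessary under the planted Orthogonal Vectors conjecture (Theorem~\ref{thm:hard-k}). For small budgets and $\alpha\le M^{1/3-\Omega(1)}$, no combinatorial algorithm polynomially improves on $M/\alpha^2$, under the combinatorial $4$-Clique hypothesis (Theorem~\ref{thm:hard-a}).

\begin{center}
\begin{tabular}{lllll}
\toprule
 & Updates & Ratio & Amortized time & Lower bound\\
\midrule
\cite{peng} & insertions & $1-1/e-\eps$ & $\tO(k)$ & \\
rerun \cite{seddighin,zhang} & all & $1-1/e-\eps$ & $\tO(M)$ & \cite{peng}, for $k=1$\\
Theorem~\ref{thm:main} & all & $1-1/e-\eps$ & $\tO(1+\frac DN\cdot\frac Mk)$ & Theorem~\ref{thm:hard-k}\\
Theorem~\ref{thm:tradeoff} & all & $1/\alpha$ & $\tO(1+\frac{M}{k\alpha^2})$ & Theorem~\ref{thm:hard-a}\\
\bottomrule
\end{tabular}
\end{center}

There are two main new ideas. First, a stored reverse search stays valid up to the first node whose incoming edges have changed. We use that node as a candidate seed, which lets us avoid ever repairing a search. Second, an approximation algorithm with a large budget may overlook the single solution of a hard instance. We prevent this by hiding the solution among decoys that have exactly the same distribution.

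\paragraph{Related work}
Kempe et al.~\cite{kkt} formulated IM and proved that the spread is submodular. Borgs et al.~\cite{bbcl} introduced reverse influence sampling and obtained static time $\tO(kM)$. They also gave a static algorithm that trades approximation for time at a linear rate, which is the starting point of Section~\ref{sec:tradeoff}. Seddighin~\cite{seddighin} and Zhang~\cite{zhang} recently removed the factor $k$ from the static bound. Both cap the length of reverse searches. Zhang also stops searches at nodes sampled by degree, following the sentinel sets of Guo et al.~\cite{guo}. We use both devices.

Early dynamic algorithms such as~\cite{ohsaka} have no sublinear bound on the update time. The closest work to ours is Peng's~\cite{peng}. From it we take the independent sampling of roots, the decreasing greedy threshold and the three-layer shape of a hard instance. Dynamic submodular maximization~\cite{lattanzi,monemizadeh,chenpeng} counts oracle queries to a fixed function on a changing ground set, whereas in DIM the function itself changes.

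We also use some general techniques. Periodic rebuilding of a stable optimum is familiar from dynamic matching~\cite{gp}. Resisting an adaptive adversary by changing the output rarely, each time with fresh randomness, is the sketch switching of~\cite{bjwy}. Our clique gadget combines the triangle reduction of~\cite{av} with a fourth vertex that lengthens the stream, as in~\cite{gvw,jx}. The planted Orthogonal Vectors problem is due to K\"uhnemann, Polak and Rosen~\cite{kpr}, who also note that several solutions can be planted in one instance.

\section{Preliminary}

\paragraph{Diffusion models}
A network is a directed graph $G=(V,E)$ with a parameter on each edge. We use the live-edge form of both models~\cite{kkt}. In the IC model, each edge $e$ is live independently with probability $p_e$. In the LT model, the weights of the edges entering a node $v$ sum to at most $1$. These edges own consecutive subintervals of $[0,1]$ of the corresponding lengths, in order of arrival. The node draws a uniform number, and the edge whose interval contains it, if any, is live.

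In both models, different nodes choose their live incoming edges independently. These edges can be revealed one at a time at unit cost, and an insertion does not change the status of older edges. We write $s(v)=1+\mathrm{indeg}(v)$ and call $\sum_v s(v)=|V|+|E|$ the \emph{size} of $G$.

\paragraph{Influence maximization}
The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. The \emph{reverse reachable} (RR) set $R_v$ of a root $v$ consists of the nodes that reach $v$ along live edges, so
\begin{equation}\label{eq:rr}
\sigma(S)=\sum_{v\in V}\Pr[S\cap R_v\ne\emptyset].
\end{equation}
Let $\OPT(G,j)=\max_{|S|\le j}\sigma(S)$. Since $\sigma$ is monotone and submodular,
\begin{equation}\label{eq:budget}
\OPT(G,j')\le (j'/j)\OPT(G,j)\qquad\text{for }1\le j\le j'.
\end{equation}

\paragraph{Dynamics of network}
The network starts empty. An update inserts or deletes one edge or one isolated node. Changing the parameter of an edge is a deletion followed by an insertion. The stream has $N$ updates, of which $D$ are deletions, and the size never exceeds $M\le N$. The algorithm knows $N$ and $M$, but not $D$.

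\paragraph{Dynamic influence maximization}
Let $G_t$ be the network after update $t$, let $\sigma_t$ be its spread, and put $\OPT_t=\OPT(G_t,k)$. The algorithm explicitly maintains a set $S$ of at most $k$ nodes, which is \emph{$\rho$-approximate} if $\sigma_t(S)\ge\rho\OPT_t$. An \emph{oblivious} adversary fixes the stream in advance. An \emph{adaptive} adversary chooses each update after seeing the earlier seed sets. Arithmetic, random numbers and hash-table operations take unit time. The notation $\tO$ hides factors polynomial in $\log(N/\delta)$ and $1/\eps$, and $\log$ has base $2$.

\section{Dynamic influence maximization on a network with deletions}
\label{sec:main}

Our main theorem extends Peng's incremental guarantee to arbitrary streams.

\begin{theorem}\label{thm:main}
Let $1/N\le\eps<1/2$ and $0<\delta<1/2$. Under both the IC and the LT model there is a randomized algorithm that, with probability at least $1-\delta$ against an adaptive adversary, holds a $(1-1/e-\eps)$-approximate seed set at all times. Its total running time is
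\[
O\left(\min\{k,\eps^{-1}\}\,\eps^{-3}\log N\log(N/\delta)\cdot\Big(N+\frac{MD}{\eps k}\Big)\right).
\]
\end{theorem}

\paragraph{Technique overview}
The edges entering a seed have no effect on the cascade. We can therefore neutralize a deletion by making the head of the deleted edge a seed. A reserve of $\eps k$ seeds absorbs $\eps k$ deletions, and until it is used up the network can be treated as growing.

This is useful only if a growing network can be processed without a factor $k$. For that we interleave the reverse searches with Peng's threshold rule, one edge at a time. The rule keeps every node in few uncovered searches. This bounds the work spent on uncovered searches, and it also shows that few of them are long. We may thus cap every search at $M/(\eps k)$ steps, which bounds the work spent on covered searches.

\subsection{Processing a growing network}

In this subsection the stream consists of at most $M$ insertions, and $\eps\le1/10$. The procedure \textsc{Test} receives a guess $\Lambda\ge k$ of the optimum. For a large constant $C$, put
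\[
\tau=\lceil C\eps^{-2}\log(M/\delta)\rceil,\qquad K=k\tau,\qquad \ell=\lceil M/(\eps k)\rceil .
\]
A \emph{search} has a root and its own independent live-edge graph. Its first \emph{step} visits the root. Each later step reveals one new edge entering a visited node, and visits the tail if the edge is live and the tail is new.

A search is \emph{covered} if it has visited a node of the current set $S$. It is \emph{capped} if it is uncovered and has taken $\ell$ steps. We write $x$ for the number of covered searches and $\load(u)$ for the number of uncovered searches that have visited $u$.

\begin{algorithm}[ht]
\caption{\textsc{Test}$(\Lambda)$}
\begin{algorithmic}[1]
\State $S\gets\emptyset$.
\For{each update}
 \If{it inserts a node $v$}
  \State Make $\tau$ independent trials, each starting a search rooted at $v$ with probability $k/\Lambda$.
 \EndIf
 \While{some search that is neither covered nor capped can take a step}
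  \State Take one such step.
  \While{$x<(1-1/e)K$ and some node $u$ has $\load(u)\ge (K-x)/k$}
   \State $S\gets S\cup\{u\}$.
  \EndWhile
  \State If $x\ge(1-1/e)K$, halt and return $S$.
 \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
Let $k\le M$. The procedure \textsc{Test}$(\Lambda)$ keeps $|S|\le k$ and takes total time $O(\min\{k,\eps^{-1}\}\tau M)$. On a stream fixed in advance, the following hold for all $t$ with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If it halts during update $t$, then $\sigma_t(S)\ge(1-1/e-\eps)\Lambda$.
\item[(b)] If it finishes update $t$ without halting, then $\OPT_t\le(1+2\eps)\Lambda$.
\end{enumerate}
\end{lemma}

We run the guesses $\Lambda_j=k(1+\eps)^j$ one after another, and output the set returned by the last test that halted.

\begin{lemma}\label{lem:grow}
On a stream of at most $M$ insertions chosen by an adaptive adversary, one can maintain a $(1-1/e-4\eps)$-approximate seed set at all times, with probability at least $1-\delta$, in total time $O(\min\{k,\eps^{-1}\}\eps^{-3}M\log M\log(M/(\eps\delta)))$.
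\end{lemma}

Both lemmas are proved in Appendix~\ref{app:main}.

\subsection{Absorbing deletions}

\begin{lemma}\label{lem:repair}
Suppose two networks on the same nodes have the same incoming edges and parameters at every node outside $H$. Then every $S\supseteq H$ has the same spread in both.
\end{lemma}

\begin{proof}
Use the same live incoming edges at every node outside $H$. A shortest live path from $S$ to a node uses no edge entering $H$, so it is live in both networks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We obtain the ratio $1-1/e-7\eps$ for $\eps\le1/10$, and the theorem follows by rescaling. Put $b=\lfloor\eps k\rfloor$ and divide the stream into phases. A phase that starts with a network of size $M_0$ ends at its $(M_0+1)$-st update or its $(b+1)$-st deletion, whichever comes first. The next phase starts from the network after that update.

In each phase we run a fresh copy of the algorithm of Lemma~\ref{lem:grow}, with budget $k-b$ and failure probability $\delta/(N+1)$, on an auxiliary network $\widehat G$. We first insert the starting network into $\widehat G$. Let $X$ be the set of nodes deleted so far in the phase, where a reinserted node counts as new. Let $H$ consist of $X$ and the heads of the edges deleted so far, so $|H|\le b$. We pass to $\widehat G$ every insertion except those of edges entering $H$, and we pass no deletion.

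Thus $\widehat G$ only grows, and its size is at most $2M_0$. A node of $H$ keeps in $\widehat G$ the incoming edges it had just before it joined $H$, so the LT weight constraint is preserved. If $S$ is the set maintained for $\widehat G$, we output $S'=(S\cup H)\setminus X$, which has at most $k$ nodes. If $G_t$ has at most $k$ nodes, we output all of them instead. The adversary together with this deterministic filter is an adaptive adversary for Lemma~\ref{lem:grow}. Hence all copies succeed with probability at least $1-\delta$.

\emph{Approximation.} Assume that $G_t$ has more than $k$ nodes, so $b\le\eps\OPT_t$. Apply Lemma~\ref{lem:repair} to $\widehat G$ and to $G_t$ with $X$ added as isolated nodes. Writing $\widehat\sigma$ for the spread in $\widehat G$, we get
\[
\sigma_t(S')=\widehat\sigma(S\cup H)-|X|\ge(1-1/e-4\eps)\OPT(\widehat G,k-b)-\eps\OPT_t .
\]
For an optimal set $O$ of $G_t$, the same lemma and \eqref{eq:budget} give
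\[
\OPT_t\le\widehat\sigma(O\cup H)\le\frac{k+b}{k-b}\OPT(\widehat G,k-b).
\]
Since $(k-b)/(k+b)\ge1-2\eps$, we conclude that $\sigma_t(S')\ge(1-1/e-7\eps)\OPT_t$.

\emph{Running time.} By Lemma~\ref{lem:grow}, it suffices to bound the sum of $M_0+1$ over the phases. Those ended by their length contribute at most $N$. At most $D/(b+1)\le D/(\eps k)$ phases are ended by deletions, and each contributes at most $M+1$. The last phase contributes at most $N+1$.
\end{proof}

\section{Trading approximation for update time}
\label{sec:tradeoff}

We next show that weakening the ratio by a factor $\alpha$ saves a factor $\alpha^2$ in time.

\begin{theorem}\label{thm:tradeoff}
Let $\alpha\ge2$ and $0<\delta<1/2$. Under both the IC and the LT model there is a fully dynamic algorithm with expected amortized time $\tO(1+M/(k\alpha^2))$ against an oblivious adversary. At each time its seed set is $(1/\alpha)$-approximate with probability at least $1-\max\{3^{-k},\delta\}$.
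\end{theorem}

If $k\ge\log_3(N/\delta)$, a union bound gives the guarantee at all times simultaneously, with probability $1-\delta$.

\paragraph{Technique overview}
We spend $\tO(M/\alpha)$ time on reverse searches and reuse them for about $\alpha k$ updates. A stored search may pass through the head of an edge that has since been updated. Up to the first such head it is still a correct search of the current network, so we cut it there. To keep the searches short, we also cut them at about $\alpha k$ nodes sampled by degree.

If the searches are cut at few distinct nodes, we select all of these, and greedy choices handle the uncut searches. If they are cut at many distinct nodes, we select the first $k$. Their spread is never evaluated. There are only about $\alpha k$ possible cut nodes, so most of those that appear early must be likely to appear, and this implies a large spread.

\subsection{One window of updates}

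Assume for now that there is a fixed set of $n\ge k$ nodes and that only edges are updated. A \emph{window} consists of $T\ge1$ updates. In this section $\tau=\lceil C\log(2M)\rceil$ for a large constant $C$, and $K=k\tau$.

At the start of a window we run \textsc{Build} on the current network. It uses a random set $P$ that contains each node $v$ independently with probability $\pi_v=\min\{1,Ts(v)/M\}$. The coin of a node is tossed when the node is first visited.

Search $i$ is a backward breadth-first search from a uniform root in a fresh live-edge graph. A node is \emph{visited} when it leaves the queue. If it lies in $P$, the search stops. Otherwise it is \emph{scanned}: its incoming edges are revealed, and the new tails of the live ones join the queue. Let $L_i$ list the visited nodes in order.

\begin{algorithm}[ht]
\caption{\textsc{Build}}
\begin{algorithmic}[1]
\For{$i=1,2,\ldots$ until at least $K$ searches are marked}
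 \State Run search $i$ and store $L_i$. The search is initially unmarked.
 \If{it stopped at a node of $P$}
  \State Mark it.
 \ElsIf{some node lies in the lists of $\tau$ unmarked searches}
  \State Call one such node the \emph{center} $z_i$, and mark these $\tau$ searches.
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Whenever a center $z_i$ is chosen, search $i$ is among those marked. By induction, after each iteration every node lies in fewer than $\tau$ unmarked lists. Hence \textsc{Build} ends with at most $\tau n$ unmarked searches and at most $2K$ marked ones.

During the window, let $H$ be the set of heads of the edges inserted or deleted since it began, and put $Q=P\cup H$. Let $q_i$ be the first node of $L_i$ in $Q$, if there is one. For each stored search $i$, give the key $2i$ to $q_i$ and the key $2i+1$ to $z_i$, whenever these exist. The \emph{rank} of a node is its least key. We output the $k$ nodes of least rank, or all ranked nodes if there are fewer.

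\paragraph{Bounds on running time}
The set $P$ keeps the searches short, and each stored visit is revisited at most once.

\begin{lemma}\label{lem:cost}
A window takes expected time $O((k\tau^2M/T+k\tau)\log M)$, plus $O(\log M)$ per update.
\end{lemma}

\paragraph{Approximation guarantee}
The loss grows only linearly with $T/k$.

\begin{lemma}\label{lem:quality}
At any fixed time $t$ of a window, with probability at least $2/3$ the output $S$ satisfies
\[
\sigma_t(S)\ge\min\Big\{\frac1{100},\frac{k}{1600\,T\tau}\Big\}\OPT_t .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tradeoff}.

\subsection{Choosing the window length}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We may assume $k\le M$. To handle node updates, use $M$ reusable names and treat the unused ones as isolated nodes. This at most doubles the size and does not decrease the optimum. Given an output of spread $y$ in the enlarged network, drop the unused names and pad with real nodes up to $k$ seeds. If there are fewer than $k$ real nodes, the result is optimal. Otherwise its true spread is at least $\max\{k,y-k\}\ge y/2$. Linked lists maintain the padding in constant time per change.

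Let $r=\min\{k,\lceil\log_3(1/\delta)\rceil\}$ and $k'=\lfloor k/r\rfloor\ge k/(2r)$. If $\alpha<6400r\tau$, then $\alpha=\tO(1)$, and Theorem~\ref{thm:main} with $\eps=1/10$ proves the claim. Otherwise run $r$ independent copies of the window algorithm with budget $k'$ and window length
\[
T=\lfloor \alpha k'/(6400r\tau)\rfloor\ge k',
\]
and take the union of their outputs.

By Lemma~\ref{lem:quality}, with probability at least $1-3^{-r}$ some copy is $(4r/\alpha)$-approximate for budget $k'$. We lose a factor $2r$ through \eqref{eq:budget} and a factor $2$ through padding, so the final ratio is $1/\alpha$. By Lemma~\ref{lem:cost}, the complete windows cost $\tO(1+k'M/T^2)=\tO(1+M/(k\alpha^2))$ per update in expectation. The last window adds $\tO(M)$, and $M\le N$.
\end{proof}

\section{Hardness of fully dynamic influence maximization}
\label{sec:hard}

Call an algorithm \emph{$\alpha$-accurate} if, on every stream fixed in advance and at each time, its seed set is $(1/\alpha)$-approximate with probability at least $2/3$. Our lower bounds hold for this weak requirement. They use the IC model with all probabilities equal to $1$.

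\subsection{The dependence on the budget and on deletions}

Let $c=c(\nu)$, $d=c\log\nu$ and $p=(1-2^{-4/c})^{1/2}$. A \emph{$p$-random} set contains each element of $[d]$ independently with probability $p$. A \emph{partner} of a set $A$ avoids $A$ and contains each other element independently with probability $p/(1-p)$. A partner of a $p$-random set is itself $p$-random.

A \emph{null} instance consists of independent $p$-random sets $A_1,\dots,A_\nu,B_1,\dots,B_\nu$. In a \emph{planted} instance, indices $i$ and $j$ are chosen uniformly and $B_j$ is redrawn as a partner of $A_i$. These are the two-list distributions of~\cite{kpr}; see Lemma 3 there.

\begin{conjecture}[Planted Orthogonal Vectors, {\cite[Conjecture 1]{kpr}}]\label{conj:pov}
For every $c(\nu)=\omega(1)$ and $\eta>0$, no algorithm running in time $O(\nu^{2-\eta})$ recognizes both null and planted instances with probability at least $2/3$.
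\end{conjecture}

We need the conjecture only for $d=\lceil\log\nu\log\log\nu\rceil$.

\begin{theorem}\label{thm:hard-k}
Assume Conjecture~\ref{conj:pov}. Fix $0\le\kappa<\beta\le1$ and $\eta>0$, and let $k=\lceil M^\kappa\rceil$ and $\alpha=2^{\log M/(\log\log M)^4}$. No $\alpha$-accurate algorithm processes every stream with at most $M$ updates and at most $M^\beta$ deletions in expected time $O(M^{1+\beta-\kappa-\eta})$.
\end{theorem}

Theorem~\ref{thm:main} processes these streams in time $\tO(M^{1+\beta-\kappa})$. Taking $\beta=1$ shows that, under the conjecture, the amortized complexity of fully dynamic $(1-1/e-\eps)$-approximation is $M^{1\pm o(1)}/k$.

The proof, in Appendix~\ref{app:hard}, poses $k$ disjointness queries at a time in $k$ separate parts of the network. The algorithm is forced to solve queries only when many of them are solvable, so we mix the real queries with partners that we draw ourselves. Repeated runs solve almost all partners. By symmetry, the real one is then very likely to be among them.

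\subsection{The dependence on the approximation ratio}

As usual, ``combinatorial'' is the informal term for algorithms that avoid fast matrix multiplication and similar algebraic methods. All algorithms and reductions in this paper are combinatorial.

\begin{conjecture}[Combinatorial $4$-Clique, see~\cite{jx}]\label{conj:clique}
For every $\eta>0$, no randomized combinatorial algorithm detects a $4$-clique in a $\nu$-vertex graph in time $O(\nu^{4-\eta})$.
\end{conjecture}

\begin{theorem}\label{thm:hard-a}
Assume Conjecture~\ref{conj:clique}. Fix $0<\gamma<1/3$ and $\eta>0$, and let $\alpha=M^\gamma$ and $k=M^{o(1)}$. No $\alpha$-accurate combinatorial algorithm processes every stream of at most $M$ updates in expected time $O(M^{2-\eta}/\alpha^2)$.
\end{theorem}

So the amortized time is at least $M^{1-o(1)}/\alpha^2$, which matches Theorem~\ref{thm:tradeoff} in this range. The proof, in Appendix~\ref{app:hard}, attaches a source to about $\alpha$ copies of a reachability gadget. One factor $\alpha$ is lost in the size of the network and the other in repeating every update.

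\section{Discussion}

At the ratio $1-1/e-\eps$, an insertion costs polylogarithmic amortized time and a deletion costs $\tO(1+M/k)$. At the ratio $1/\alpha$, every update costs $\tO(1+M/(k\alpha^2))$. These upper bounds are unconditional. The lower bounds cover only the IC model, and they rest on conjectures, which may fail as the 3SUM and APSP conjectures recently did~\cite{avw}.

We leave three questions open. (1) Does Theorem~\ref{thm:hard-k} follow from a worst-case assumption, as Peng's bound for $k=1$ does? (2) Is $M/(k\alpha^2)$ optimal when $k$ and $\alpha$ are both polynomial, when $\alpha>M^{1/3}$, or for algebraic algorithms? (3) Can Theorem~\ref{thm:tradeoff} hold with high probability for constant $k$, or against an adaptive adversary?

\appendix

\section{Probabilistic tools}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $X$ be a sum of independent $\{0,1\}$ variables, with mean $\mu$. For $y>0$ and $0<\lambda<1$,
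\[
\Pr[X\ge\mu+y]\le e^{-y^2/(2\mu+y)},\qquad \Pr[X\le(1-\lambda)\mu]\le e^{-\lambda^2\mu/2}.
\]
\end{lemma}

\section{Missing proofs from Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
\emph{Feasibility.} The number $x$ never decreases, and each addition to $S$ multiplies $K-x$ by at most $1-1/k$. After $k$ additions we have $K-x\le K/e$, and the procedure halts. So $|S|\le k$.

\emph{Running time.} Before each step, every load is an integer below $(K-x)/k\le\tau$. A step raises at most one load, and by one, so loads never exceed $\tau$. It follows that $x\le K+\tau\le2K$ throughout.

The number of steps of a search is at most the sum of $s(v)$ over its visited nodes. Hence, at any moment,
\begin{equation}\label{eq:steps}
\text{the uncovered searches have taken at most }\sum_v s(v)\load(v)\le\tau M\text{ steps.}
\end{equation}
The covered searches have taken at most $2K\min\{\ell,M\}=O(\min\{k,\eps^{-1}\}\tau M)$ steps.

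It remains to bound the bookkeeping. Each node keeps a list of the uncovered searches that visited it, so a new edge is announced to at most $\tau$ searches. A new node costs $\tau$ trials. Each search keeps a queue of its visited nodes that have unrevealed edges. Covering a search takes time proportional to its number of visits. Finally, we keep the nodes in buckets by load. Loads change by one at a time, so a node of maximum load is available in constant time per change.

\emph{Correctness.} For the analysis, draw all trials and live-edge graphs in advance. Let $X_t(U)$ count the successful trials at nodes of $G_t$ whose full RR set in $G_t$ meets $U$. For fixed $t$ and $U$ this is a sum of independent indicators. By \eqref{eq:rr}, its mean is $K\sigma_t(U)/\Lambda$.

If the procedure halts during update $t$, then $X_t(S)\ge x\ge(1-1/e)K$. A fixed set $U$ with $\sigma_t(U)<(1-1/e-\eps)\Lambda$ reaches this count with probability at most $e^{-\eps^2K/3}$, by Lemma~\ref{lem:chernoff}. There are at most $M(M+1)^k$ pairs $(t,U)$ with $|U|\le k$. So (a) fails with probability at most $\delta/2$ when $C$ is large.

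Suppose the procedure finishes update $t$ without halting, and let $O$ be a fixed optimal set of $G_t$. By \eqref{eq:steps}, at most $\tau M/\ell\le\eps K$ searches are capped. Every search that is neither covered nor capped has visited its whole RR set. Therefore
\[
X_t(O)\le x+\eps K+\sum_{v\in O}\load(v)\le x+\eps K+(K-x)=(1+\eps)K .
\]
If $\OPT_t>(1+2\eps)\Lambda$, the right side is at most $(1-\eps/2)\E[X_t(O)]$. The inequality then has probability at most $e^{-\eps^2K/8}$. A union bound over $t$ shows that (b) fails with probability at most $\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
While there are at most $k$ nodes, output all of them. After that, keep the first $k$ nodes as the output and start \textsc{Test}$(\Lambda_0)$. When \textsc{Test}$(\Lambda_j)$ halts, adopt its set and start \textsc{Test}$(\Lambda_{j+1})$. Each test uses fresh randomness and begins by replaying the stream so far. A test with $\Lambda_j>M$ is replaced by one that does nothing, for which (b) is trivial. There are $O(\eps^{-1}\log M)$ tests, and we divide the failure probability equally among them. The time bound follows from Lemma~\ref{lem:test}.

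To handle adaptivity, condition on the adversary's coins and on everything before a given test starts. The output does not change until that test halts. So the test reads a prefix of one fixed stream, namely the stream the adversary would produce if the output never changed again. This stream is independent of the coins of the test, and Lemma~\ref{lem:test} applies to it.

Suppose all tests satisfy (a) and (b). While the first test runs, the output has spread at least $k$ and $\OPT_t\le(1+2\eps)k$. While \textsc{Test}$(\Lambda_{j+1})$ runs, the output has spread at least $(1-1/e-\eps)\Lambda_j$, because insertions never decrease the spread. The ratio is then at least
\[
\frac{1-1/e-\eps}{(1+\eps)(1+2\eps)}\ge1-1/e-4\eps.\qedhere
\]
\end{proof}

\section{Missing proofs from Section~\ref{sec:tradeoff}}
\label{app:tradeoff}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let the \emph{weight} of a search be the sum of $s(v)$ over its scanned nodes. A search takes time proportional to one plus its weight, including the upkeep of the unmarked lists.

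\emph{Marked searches.} The order in which a search would visit nodes if it never stopped is independent of $P$. A prefix of this order on which $s$ sums to at least $y$ avoids $P$ with probability at most $e^{-Ty/M}$. So a given search has weight at least $\tau M/T$ with probability at most $e^{-\tau}$. There are at most $\tau n+2K\le3\tau M$ searches, each of weight at most $M$. The expected maximum weight is therefore at most $\tau M/T+3\tau M^2e^{-\tau}=O(\tau M/T+1)$. The at most $2K$ marked searches cost $O(K\tau M/T+K)$ in expectation.

\emph{Unmarked searches.} Let $Z$ be the set of nodes scanned at least once. The searches that remain unmarked have total weight at most $\tau\sum_{v\in Z}s(v)$, and each has weight at least one. Whether a node is ever visited is independent of its own coin. Distinct visited nodes of $P$ stop distinct searches, all of them marked. Hence
\[
\sum_v\pi_v\Pr[v\text{ is visited}]=\E\big[\#\{\text{visited nodes of }P\}\big]\le2K .
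\]
A scanned node has $\pi_v<1$, so $s(v)=M\pi_v/T$. Thus $\E\sum_{v\in Z}s(v)\le2KM/T$, and the unmarked searches cost $O(K\tau M/T)$ in expectation.

\emph{Updates.} Each visited node stores its occurrences in the lists $L_i$ and a balanced tree of its keys. Two more balanced trees hold the $k$ nodes of least rank and the remaining ranked nodes. When a node $h$ first joins $H$, we go through its occurrences. If it precedes $q_i$ in $L_i$, or if $q_i$ does not exist, we move the key $2i$ to $h$. Each occurrence is handled at most once in the window, in time $O(\log M)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quality}]
The adversary is oblivious, so $G_t$ and $H$ are fixed, and $|H|\le T$. Extend the searches to an infinite sequence, with roots and live-edge graphs independent of each other and of $P$. This defines $L_i$ and $q_i$ for all $i$, although only the stored searches give keys.

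Couple the live-edge graph of search $i$ with one for $G_t$, by keeping the choices of the nodes outside $H$ and redrawing those of the nodes in $H$. Let $R_i$ be the RR set of its root in the new graph. The sets $R_i$ are independent RR sets of $G_t$ with uniform roots, and they are independent of $P$. Before it visits $q_i$, search $i$ scans only nodes outside $H$. If $q_i$ does not exist, the search runs to completion and scans only such nodes. Hence
\begin{equation}\label{eq:couple}
q_i\in R_i\ \text{ if $q_i$ exists},\qquad\text{and}\qquad L_i=R_i\ \text{ as sets otherwise}.
\end{equation}

Given $P$, the $q_i$ are identically distributed. Put $\phi(v)=\Pr[q_1=v\mid P]$. The events $q_1=v$ are disjoint, so \eqref{eq:rr} and \eqref{eq:couple} give
\begin{equation}\label{eq:additive}
\sigma_t(U)\ge n\sum_{v\in U}\phi(v)\qquad\text{for every set }U.
\end{equation}
Let $\theta=\lceil4Kn/\OPT_t\rceil\le5Kn/\OPT_t$. Call a node $v\in Q$ \emph{poor} if $\phi(v)<k/(80T\theta)$. Fix an optimal set $O$ of $G_t$, and consider three events.
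\begin{enumerate}
\item[(E1)] The set $O$ meets at least $2K$ of $R_1,\dots,R_\theta$.
\item[(E2)] Every set of at most $k$ nodes that meets at least $K/2$ of $R_1,\dots,R_\theta$ has spread at least $\OPT_t/100$.
\item[(E3)] Fewer than $k/4$ distinct poor nodes occur among $q_1,\dots,q_\theta$.
\end{enumerate}
The count in (E1) has mean at least $4K$, so (E1) fails with probability at most $e^{-K/2}$. A set of spread below $\OPT_t/100$ meets at most $K/20$ of the sets in expectation. So (E2) fails with probability at most $(n+1)^ke^{-K/3}$. The count in (E3) has mean at most $\E|Q|\cdot k/(80T)\le k/40$, because $\E|Q|\le2T$. So (E3) fails with probability at most $1/10$.

For large $C$, all three events hold with probability at least $2/3$, and we assume that they do. Let $\theta'$ be the number of stored searches and put $j=\min\{\theta,\theta'\}$. Let $U$ be the set of nodes of rank at most $2j+1$.

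\emph{Case 1: $|U|\le k$.} Then $U\subseteq S$. Call $i\le j$ \emph{settled} if $q_i$ exists or search $i$ was marked by the end of iteration $j$. We claim that $S$ meets $R_i$ for every settled $i$. If $q_i$ exists, it lies in $U\cap R_i$. Otherwise the search was marked by a center, which lies in $U$ and in $L_i=R_i$.

If $j=\theta'$, at least $K$ indices are settled, by the stopping rule. Otherwise $j=\theta$. Every unsettled index then has $R_i=L_i$ and was unmarked after iteration $j$, so $O$ meets fewer than $k\tau=K$ of these sets. By (E1), at least $K$ indices are settled in this case too. Now (E2) gives $\sigma_t(S)\ge\OPT_t/100$.

\emph{Case 2: $|U|>k$, and at least $k/2$ nodes of $S$ have odd rank.} Here $S\subseteq U$. A node of $S$ with rank $2i+1$ is the center $z_i$, and it marked $\tau$ searches with indices at most $i\le j$. Let $i'$ be one of these indices. If $q_{i'}$ exists, its rank is at most $2i'<2i+1$, so it lies in $S\cap R_{i'}$. Otherwise $z_i\in L_{i'}=R_{i'}$. Different centers mark disjoint groups of searches. Thus $S$ meets at least $K/2$ of $R_1,\dots,R_\theta$, and (E2) applies again.

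\emph{Case 3: $|U|>k$, and more than $k/2$ nodes of $S$ have even rank.} These nodes occur among $q_1,\dots,q_\theta$. By (E3), more than $k/4$ of them are not poor. Then \eqref{eq:additive} gives
\[
\sigma_t(S)\ge n\cdot\frac k4\cdot\frac{k}{80T\theta}\ge\frac{k}{1600\,T\tau}\OPT_t.\qedhere
\]
\end{proof}

\section{Missing proofs from Section~\ref{sec:hard}}
\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard-k}]
Suppose such an algorithm exists. Take an instance with $\nu$ large and $d=\lceil\log\nu\log\log\nu\rceil$, and put
\[
r=\lfloor\log\nu/(\log\log\nu)^2\rfloor,\qquad W=d^{2r},\qquad g=e^{r/(4c)},\qquad M=20\nu W .
\]
Then $W=\nu^{o(1)}$, $M=\nu^{1+o(1)}$, $k=o(\nu)$ and $g\le2^r\le\sqrt W$. Also $\log g=\Theta(\log\nu/(\log\log\nu)^3)$, so $\alpha=o(g)$.

\emph{The network.} Split $A_1,\dots,A_\nu$ into $k$ blocks whose sizes differ by at most one. We treat each block $\mathcal A$ separately. Its network consists of $k$ disjoint \emph{slots}. A slot has a \emph{set node} for each $A\in\mathcal A$, a \emph{hub} for each tuple in $[d]^r$, and $2W$ \emph{leaves}. The set node of $A$ has edges to all hubs in $([d]\setminus A)^r$.

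To \emph{post} a query $B\subseteq[d]$ in a slot, we give every hub in $B^r$ edges to $\lceil W/|B|^r\rceil$ leaves of its own. For $B\ne\emptyset$ this uses between $W$ and $2W$ leaves, and for $B=\emptyset$ it uses none. A \emph{round} posts up to $k$ queries in different slots, reads the seed set, and deletes the posted edges. A query is \emph{solved} if the seed set contains, in its slot, the node of a set disjoint from it.

\emph{The reduction.} For each block we draw $\nu$ independent \emph{decoys}, each a partner of a uniformly chosen member of $\mathcal A$. We shuffle them uniformly with $B_1,\dots,B_\nu$ into a list of $2\nu$ queries. We then make $J=\lceil5\alpha\ln g\rceil$ \emph{passes}. A pass posts all queries that are still unsolved, in list order, using at most $\lceil2\nu/k\rceil\le3\nu/k$ rounds.

We start a fresh run of the algorithm at the beginning of each pass and after every $\lfloor M^\beta/(8kW)\rfloor$ rounds. The stream of a run is thus fixed before the run begins. We answer ``planted'' if and only if some $B_j$ is solved in some block.

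\emph{Running time.} Loading the network takes at most $k(\lceil\nu/k\rceil(1+d^r)+d^r+2W)\le M/2$ insertions. A round takes at most $4kW$ updates, so the rounds of a run take at most $M^\beta/2$. Each run therefore meets the limits in the theorem.

There are $kJ\cdot M^{1-\beta+o(1)}=M^{1+\kappa-\beta+o(1)}$ runs. Each takes expected time $O(M^{1+\beta-\kappa-\eta})$, plus $M^{1+o(1)}$ to write the stream and check the seeds. The expected total is at most $\nu^{2-\min\{\eta,\beta-\kappa\}+o(1)}$. Aborting at $100$ times this bound adds at most $1/100$ to the error probability.

\emph{Soundness.} A null instance contains a disjoint pair $A_i,B_j$ with probability at most $\nu^2(1-p^2)^d=\nu^{-2}$. Otherwise we answer correctly.

\emph{Completeness.} Take a planted instance and condition on which block $\mathcal A$ contains the planted set. That set is a uniform member of $\mathcal A$. So, given $\mathcal A$, the real partner and the $\nu$ decoys are $\nu+1$ independent and identically distributed partners. The other queries are independent $p$-random sets.

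Let $\mathcal I$ consist of $\mathcal A$, the shuffled list, the positions of the $\nu+1$ partners, and the member of $\mathcal A$ from which each was drawn. Given $\mathcal I$, the position of the real partner is uniform among these $\nu+1$ positions. The passes depend only on $\mathcal A$, the list and fresh coins. It therefore suffices to show that the expected number of partners left unsolved is $o(\nu)$.

If a query $B$ was not drawn as a partner of $A\in\mathcal A$, the two sets are independent and $p$-random. Since $dp^2=(4-o(1))\ln\nu$,
\[
\Pr\big[|A\cap B|\le\tfrac14\log\nu\big]\le\nu^{1/2}\,\E\big[4^{-|A\cap B|}\big]\le\nu^{1/2}e^{-3dp^2/4}=\nu^{-5/2+o(1)} .
\]
There are at most $2\nu^2$ such pairs. So with probability $1-o(1)$, all of them intersect in more than $\frac14\log\nu$ elements. Fix a value of $\mathcal I$ for which this holds. Then only partners can be solved. Also every query has at least two elements, because $|\mathcal A|\ge2$.

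Consider a round that posts $y$ partners. The optimum is at least $yW$. In a slot with query $B$, the node of a set $A$ that meets $B$ reaches a fraction
\[
\Big(\frac{|B\setminus A|}{|B|}\Big)^r\le\Big(1-\frac1{4c}\Big)^r\le\frac1g
\]
of the leaves in use. A hub reaches a fraction at most $2^{-r}\le1/g$ of them. Hence every seed that solves no query has spread at most $1+d^r+2W/g\le4W/g$. In a slot whose query is solved, at most $3W$ hubs and leaves are reachable from set nodes.

A seed set that solves $x$ queries therefore has spread at most $3Wx+4kW/g$. Its expected spread is at least $\frac23yW/\alpha$, so
\[
\E[x]\ge\frac{y}{5\alpha}-\frac{2k}{g}.
\]
Let $Y_h$ be the number of partners unsolved after $h$ passes. Summing over the rounds of a pass gives
\[
\E[Y_{h+1}]\le\Big(1-\frac1{5\alpha}\Big)\E[Y_h]+\frac{6\nu}g .
\]
Thus $\E[Y_J]\le(\nu+1)/g+30\alpha\nu/g=o(\nu)$. The real partner is solved with probability $1-o(1)$, which contradicts Conjecture~\ref{conj:pov}.
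\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard-a}]
Suppose such an algorithm exists, and let $F$ be a graph on $\nu$ vertices. Since $\gamma<1/3$, we can fix $0<\rho\le\min\{\eta,1\}/4$ with $\gamma(2+2\rho)<1-\gamma$. Put
\[
M=\lceil\nu^{(2+2\rho)/(1-\gamma)}\rceil,\qquad r=\lceil\nu^\rho\rceil,\qquad a=\lfloor8\alpha k\rfloor+1 .
\]
Then $M/\alpha=\Theta(\nu^{2+2\rho})$, and $a\le\nu$ for large $\nu$.

\emph{The network.} A \emph{gadget} has six copies $x^1,\dots,x^6$ of every vertex $x$ of $F$, and a hub with edges to $a\nu$ leaves of its own. For each ordered pair $(x,y)$ of adjacent vertices it has the edges $x^1\to y^2$, $x^3\to y^4$ and $x^5\to y^6$. A \emph{group} consists of a source and $a$ gadgets. The network has $r$ disjoint groups.

To \emph{set} a group to a vertex $w$, we make the edges $y^2\to y^3$ and $y^4\to y^5$ present exactly for the neighbors $y$ of $w$, in all its gadgets. To \emph{query} a neighbor $x$ of $w$, we temporarily add edges from the source to $x^1$ and from $x^6$ to the hub, in all its gadgets. The source then reaches the hubs if and only if $w$ and $x$ lie in a common $4$-clique. In that case we call it \emph{successful}.

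\emph{The reduction.} Distribute the vertices $w$ evenly among the groups. Each group is set to its vertices in turn, and queries all neighbors of each. In a round, every group that has not finished poses one query, so there are $O(\nu^2/r)$ rounds. In each round we read the seed set. For each source in it, we check directly in time $O(\nu^2)$ whether it is successful. We report a clique if any check succeeds.

\emph{Soundness and completeness.} A reported clique has been verified. Conversely, if $F$ has a $4$-clique, some round has a successful source, whose spread is at least $a^2\nu$. An unsuccessful source has spread at most $1+6a\nu$, and a node that is not a source has spread at most $6\nu+1+a\nu$. So a seed set with no successful source has spread at most $8ka\nu<a^2\nu/\alpha$. In that round we therefore report a clique with probability at least $2/3$.

\emph{Running time.} Loading takes $O(r(a\nu^2+a^2\nu))=O(ra\nu^2)$ updates, and all rounds together take $O(a\nu^2)$. The total is $\alpha\nu^{2+\rho+o(1)}$, which is at most $M$ for large $\nu$. As $M\ge\nu^2$, the algorithm takes expected time
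\[
O(M^{2-\eta}/\alpha^2)=O(\nu^{4+4\rho-2\eta})=O(\nu^{4-\eta}).
\]
Writing the stream takes $O(\nu^{3+\rho})$ time, and the checks take $O(k\nu^4/r)=\nu^{4-\rho+o(1)}$. Truncating the running time and repeating twice gives a bounded-error algorithm that contradicts Conjecture~\ref{conj:clique}.
\end{proof}

\end{document}
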